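\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vz}{\bm{\zeta}}
\newcommand{\one}{\bm{1}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\exc}{\mathrm{exc}}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Tight Generalization Error Bounds for Byzantine-Resilient Decentralized Learning with Data Heterogeneity}
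\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized learning trains a common model without a server, and robust aggregation protects it from Byzantine agents. Existing generalization bounds for this setting contain an attack-induced term that does not decrease with the sample size. We determine the true order of this term for strongly convex and smooth losses. We first prove a dimension-free bound that holds at every iteration. It improves the main theorem of Ye, Sun and Ling under weaker hypotheses: the initialization term, the logarithm and the penalty for row stochastic mixing all disappear, and the admissible contraction constant grows from order $\lambda/\sqrt N$ to order $\lambda/\ln N$, for $N$ agents and spectral gap $\lambda$. We then prove a dimension-dependent bound and a matching lower bound. For doubly stochastic mixing they determine the limiting worst-case error up to universal constants, except in a regime of very weak attacks where they may differ by the condition number. With $Z$ samples per agent, the effect of the attack decays as $1/\sqrt{NZ}$ in any fixed dimension. It persists only if the dimension grows at least in proportion to $NZ$.
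\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, Byzantine attacks, generalization error, data heterogeneity, lower bounds
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} decentralized learning, a network of agents trains one model from data that never leave their owners. The basic algorithm is decentralized stochastic gradient descent (DSGD), in which every agent alternates a stochastic gradient step with a weighted average over its neighborhood \cite{nedic,lian}.

Averaging gives no protection against Byzantine agents, which may send any messages they like. It is therefore replaced by a robust aggregation rule. Wu, Chen and Ling \cite{wu} describe such a rule by a virtual mixing matrix $W$, which the rule imitates, and a contraction constant $\rho$, which measures how far an attack can move its output. This description covers trimmed mean, iterative outlier scissor and self-centered clipping \cite{wu,tradeoff,he}. The resulting optimization error is well studied, and with a server its order is known exactly \cite{ruan}.

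\noindent\textbf{Generalization Error.}
Less is known about the gap between the test and training losses. The usual tool is algorithmic stability \cite{bousquet,hardt,leiying}. Without attacks, DSGD satisfies the same bounds as centralized SGD on Lipschitz losses \cite{richards,lebars}. Later works remove the Lipschitz condition \cite{zeng,li}, treat directed graphs \cite{liang} and give high-probability bounds \cite{wang}. Under attacks, the first decentralized bound is that of \cite{yeling}, which assumes bounded gradients.

The work closest to ours is by Ye, Sun and Ling \cite{ysl}. Consider $N$ non-Byzantine agents with $Z$ samples each, a smooth $\mu$-strongly convex loss, gradient variance $\sigma_0^2$ and heterogeneity $\delta^2$. Their Theorem~6 bounds the generalization error at time $k\asymp\mu NZ$ by
\begin{equation}\label{eq:old}
O\Big(\frac{\|\vx^0-\vx_\cS^*\|^2}{\mu NZ}\Big)+\tilde O\Big(\frac{\sigma_0^2}{\mu NZ}\Big)+O\Big(\frac{\delta^2}{\mu NZ}\Big)+O\big((4\rho^2N+\chi^2)(\sigma_0^2+\delta^2)\big).
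\end{equation}
Here $\vx_\cS^*$ is the empirical minimizer and $\chi^2=\frac1N\|W^\top\one-\one\|^2$. The theorem assumes that the optimal population loss is zero, and that $\rho<\lambda/(8\sqrt N)$, where $\lambda$ is the spectral gap of $W$. For learning with a server, Boudou et al.\ \cite{boudou,boudou2} prove upper and lower bounds on uniform stability.

Each of these Byzantine upper bounds has a term that does not decrease with $Z$. In \cite{ysl} this is read as evidence that no amount of data removes the error. An upper bound cannot establish that, and instability does not by itself imply overfitting. This leaves the following question.

\begin{center}
\textbf{\textit{How much overfitting can Byzantine agents cause, and when does more data remove it?}}
\end{center}

\subsection{Contributions}
Let $\sigma$ and $\Delta$ bound the gradient differences within an agent and between agents, and let $\tau$ be the mixing time of $W$. We show that an attack can displace the model by at most $R=O(\rho\tau\Delta/\mu)$, and we find what this displacement costs.
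\begin{itemize}
\item \textbf{A Dimension-free Bound at Every Time:} If $\rho\tau\le1/4$, the generalization error is at most
\[
\frac{2\sigma^2}{\mu NZ}+\min\{\sigma R,LR^2\},
\]
where $L$ is the smoothness constant. This implies \eqref{eq:old}, needs no condition on the optimal loss, and does not involve $\vx^0$ or $\chi$.
\item \textbf{A Bound that Vanishes with the Sample Size:} In dimension $d$, the error is $O(\sqrt{d/(NZ)})$ uniformly in time. Theorem~\ref{thm:main} gives a sharper form, with explicit dependence on every parameter and no logarithmic factor.
\item \textbf{A Matching Lower Bound:} An adaptive clipping rule attains these bounds. For example, if $L/\mu\ge2$ is bounded and $R\le\sigma/\mu$, the limiting worst-case error under doubly stochastic mixing has order
\[
\frac{\sigma^2}{\mu NZ}+\frac{\sigma R}{\sqrt{NZ}}+\mu R^2\sqrt{\min\Big\{1,\frac d{NZ}\Big\}}.
\]
We also determine the worst-case excess population loss.
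\end{itemize}

Two ingredients come from stochastic convex optimization. Carmon, Livni and Yehudayoff \cite{carmon} analyze approximate empirical minimizers by separating a linear term from a nonnegative Bregman divergence and applying Bernstein's inequality on a net. We use their decomposition, and replace the single net by a chain of nets on which the divergence is minimized. This avoids their logarithmic factor. Our hard loss is a smooth variant of the construction of Feldman \cite{feldman}; see \cite{sss,burla} for related constructions.

\subsection{Paper Organization}
Sections~\ref{sec:problem} and \ref{sec:alg} describe the problem and the algorithms. Section~\ref{sec:pre} gives the assumptions and two tools. Sections~\ref{sec:free} and \ref{sec:byz} treat attack-free and Byzantine-resilient DSGD, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Problem Statement}\label{sec:problem}

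\subsection{Problem Setups}
The non-Byzantine agents form the set $\N=\{1,\dots,N\}$, with $N\ge2$. Agent $n$ has non-Byzantine neighbors $\N_n$ and possibly some Byzantine neighbors. It holds a dataset $\cS_n=\{\xi_{n,1},\dots,\xi_{n,Z}\}$ drawn from its own distribution $\cD_n$. All $NZ$ samples are independent, and $\cS$ denotes their collection. For a model $\vx\in\R^d$ and an integrable loss $f$, put
\[
F_n(\vx)=\E_{\xi\sim\cD_n}f(\vx;\xi),\qquad F_{\cS_n}(\vx)=\frac1Z\sum_{z=1}^Zf(\vx;\xi_{n,z}).
\]
The population loss is $F=\frac1N\sum_nF_n$, the empirical loss is $F_\cS=\frac1N\sum_nF_{\cS_n}$, and their gap is $G_\cS=F-F_\cS$.

\subsection{Goal of Analysis}
Let $\bar\vx^k=\frac1N\sum_n\vx_n^k$ be the average of the non-Byzantine models at time $k$. Its generalization error and excess loss are
\[
\gen_k=\E\,G_\cS(\bar\vx^k),\qquad \exc_k=\E F(\bar\vx^k)-\min F .
\]
Since $\E\min F_\cS\le\min F$, they satisfy
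\begin{equation}\label{eq:decomp}
\exc_k\le\gen_k+\E[F_\cS(\bar\vx^k)-\min F_\cS].
\end{equation}
Our upper bounds use only that $\bar\vx^k$ is a fixed convex combination of the local models. They therefore hold for each $\vx_n^k$ as well. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\section{Attack-free and Byzantine-resilient Decentralized Learning Algorithms}\label{sec:alg}
All non-Byzantine agents start from the same deterministic point $\vx^0$. At time $k$, agent $n$ draws a fresh uniform index $z_n^k\in\{1,\dots,Z\}$ and uses the sample $\xi_n^k=\xi_{n,z_n^k}$.

\subsection{Attack-free DSGD}
Given a row stochastic matrix $W=[w_{nm}]$ and step sizes $\alpha^k$, the iterates are
\begin{equation}\label{eq:free}
\vy_n^{k+\frac12}=\vy_n^k-\alpha^k\nabla f(\vy_n^k;\xi_n^k),\qquad \vy_n^{k+1}=\sum_{m\in\N}w_{nm}\vy_m^{k+\frac12}.
\end{equation}

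\subsection{Byzantine-resilient DSGD}
Agent $n$ sends $\vx_n^{k+\frac12}$ to its neighbors and applies a rule $\A_n$ to what it receives:
\begin{equation}\label{eq:byz}
\vx_n^{k+\frac12}=\vx_n^k-\alpha^k\nabla f(\vx_n^k;\xi_n^k),\qquad \vx_n^{k+1}=\A_n\big(\vx_n^{k+\frac12},\text{ received messages}\big).
\end{equation}
The Byzantine messages at time $k$ may be arbitrary functions of $\cS$, of the indices drawn up to time $k$, and of private randomness.

\begin{definition}[Virtual Mixing Matrix and Contraction Constant \cite{wu}]\label{def:rule}
Let $W$ be row stochastic, with row $n$ supported on $\N_n\cup\{n\}$. For non-Byzantine inputs $\vx_m$, put $\hat\vx_n=\sum_mw_{nm}\vx_m$. The rules have virtual mixing matrix $W$ and contraction constant $\rho$ if, for all $n$, all such inputs and all Byzantine messages,
\[
\|\A_n-\hat\vx_n\|\le\rho\max_{m\in\N_n\cup\{n\}}\|\vx_m-\hat\vx_n\|.
\]
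\end{definition}

The spectral gap used in \cite{ysl} is $\lambda=1-\|JW\|^2$, where $J=I-\frac1N\one\one^\top$. Because Definition~\ref{def:rule} involves a maximum over agents, we use Dobrushin's coefficients instead:
\[
\eta_t=\frac12\max_{n,m}\sum_j\big|(W^t)_{nj}-(W^t)_{mj}\big|,\qquad \tau=\sum_{t\ge0}\eta_t .
\]
We call $\tau\ge1$ the \emph{mixing time} and assume that it is finite. Such coefficients are a familiar tool in Byzantine consensus \cite{vaidya}.

\section{Preliminaries}\label{sec:pre}

\subsection{Assumptions}
For each $n$, fix a set $\Xi_n$ with $\cD_n(\Xi_n)=1$.

\begin{assumption}[Strong Convexity]\label{as:sc}
Each $f(\cdot;\xi)$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:sm}
Each $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded Noise]\label{as:noise}
There is $\sigma>0$ with $\|\nabla f(\vx;\xi)-\nabla f(\vx;\xi')\|\le\sigma$ for all $\vx$, all $n$ and all $\xi,\xi'\in\Xi_n$.
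\end{assumption}
\begin{assumption}[Bounded Heterogeneity]\label{as:het}
For all $\vx$ and all choices of $\xi_n\in\Xi_n$, the vectors $\vg_n=\nabla f(\vx;\xi_n)$ and their mean $\bar\vg$ satisfy $\max_{n,m}\|\vg_n-\vg_m\|\le\Delta$ and $\frac1N\sum_n\|\vg_n-\bar\vg\|^2\le\delta^2$.
\end{assumption}

Either inequality in Assumption~\ref{as:het} implies the other, with $\delta=\Delta$ or with $\Delta=\sqrt{2N}\delta$. For a matrix $X$, let $\diam X$ be the largest distance between two of its rows. The joint effect of heterogeneity and topology is measured by
\[
\Gamma=\sum_{t\ge0}\gamma_t,\qquad\gamma_t=\sup_\Lambda\diam(W^t\Lambda),
\]
where $\Lambda$ ranges over the matrices with rows $\vg_1,\dots,\vg_N$ as in Assumption~\ref{as:het}.

Assumptions~\ref{as:sc} and \ref{as:sm} are those of \cite{ysl}. In place of the other two, that paper assumes, for all $\vx$ and $n$,
\begin{equation}\label{eq:theirs}
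\frac1Z\sum_z\|\nabla f(\vx;\xi_{n,z})-\nabla F_{\cS_n}(\vx)\|^2\le\sigma_0^2,\qquad
\frac1N\sum_m\|\nabla F_{\cS_m}(\vx)-\nabla F_\cS(\vx)\|^2\le\delta^2 .
\end{equation}
The constants are deterministic, and the inequalities are applied at data-dependent points, so they are conditions on almost every $\cS$. Although they look weaker than ours, they imply ours.

\begin{lemma}[Relation to the Hypotheses of \cite{ysl}]\label{lem:compare}
(i) If $Z\ge2$ and \eqref{eq:theirs} holds almost surely, then Assumptions~\ref{as:noise} and \ref{as:het} hold for suitable sets $\Xi_n$, with $\sigma^2=\frac92\sigma_0^2$ and the same $\delta$.

(ii) We have $\Gamma\le\tau\Delta$. If $\lambda>0$, then also
\[
\tau\le\frac{\min\{\sqrt{2N},\,3+\ln N\}}{\lambda},\qquad\Gamma\le\frac{\sqrt{8N}\,\delta}\lambda .
\]
In particular, $\rho<\lambda/(8\sqrt N)$ implies $\rho\tau<1/4$.
\end{lemma}

We use one standard fact. If $\varphi$ is $\mu$-strongly convex and $L$-smooth, then $\nabla\varphi-\frac{L+\mu}2\mathrm{id}$ is $\frac{L-\mu}2$-Lipschitz; this is a rearrangement of \cite[Thm.~2.1.12]{nesterov}. Hence a gradient step of size $\alpha\le1/L$ is $(1-\alpha\mu)$-Lipschitz, and the difference of two such functions has an $(L-\mu)$-Lipschitz gradient. In particular, for $\xi\in\Xi_n$ the centered loss
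\[
\psi_n(\vx;\xi)=F_n(\vx)-f(\vx;\xi)
\]
is $\sigma$-Lipschitz and has an $(L-\mu)$-Lipschitz gradient. The same is true of $G_\cS=\frac1{NZ}\sum_{n,z}\psi_n(\cdot;\xi_{n,z})$.

\subsection{On-average Stability and Generalization Error}
Let $\cS^{(n,z)}$ be $\cS$ with $\xi_{n,z}$ replaced by an independent copy. The next lemma is the classical stability argument \cite{bousquet,sss}, applied to the centered loss.

\begin{lemma}[Generalization through Stability]\label{lem:stab}
Let Assumptions~\ref{as:sc}--\ref{as:noise} hold. If an algorithm $\cL$ has bounded output and its internal randomness is independent of the data, then
\[
|\E\,G_\cS(\cL(\cS))|\le\frac\sigma{NZ}\sum_{n,z}\E\|\cL(\cS)-\cL(\cS^{(n,z)})\| .
\]
\end{lemma}

\subsection{Localization and Generalization Error}
An attacker can react strongly to a single sample, so we also need a tool that does not rely on stability. Define
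\begin{equation}\label{eq:Psi}
\theta=\min\Big\{1,\frac d{NZ}\Big\},\qquad M_a(r)=\min\{\sigma r,ar^2\},\qquad
\Psi_\nu(r)=\frac{\sigma r}{\sqrt{NZ}}+\sqrt{\theta M_\nu(r)M_L(r)}+\theta M_L(r).
\end{equation}
These functions increase with $r$, and multiplying $r$ by $t\ge1$ multiplies them by at most $t^2$.

\begin{lemma}[Generalization through Localization]\label{lem:local}
Let Assumptions~\ref{as:sc}--\ref{as:noise} hold. Fix $\vu\in\R^d$ and $r,\nu>0$, and put
\[
V_\cS(\vx)=F_\cS(\vx)-F_\cS(\vu)-\langle\nabla F_\cS(\vu),\vx-\vu\rangle .
\]
Let $\vx$ be a random vector, depending on $\cS$ in any way, with $\E\|\vx-\vu\|^4\le r^4$ and $\E V_\cS(\vx)\le\nu r^2$. Then $|\E\,G_\cS(\vx)|\le C\Psi_\nu(r)$.
\end{lemma}

\section{Generalization Error Analysis for Attack-free DSGD}\label{sec:free}
The attack-free iteration will serve as a reference trajectory, so we analyze it for every row stochastic matrix.

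\begin{theorem}[Stability and Generalization Error of Attack-free DSGD]\label{thm:free}
Let Assumptions~\ref{as:sc}--\ref{as:noise} hold, let $W$ be row stochastic, and let $\alpha^k\le1/L$. Run \eqref{eq:free} on $\cS$ and on every $\cS^{(n,z)}$ with the same indices. Then, for all $k$,
\[
\sum_{n,z}\|\bar\vy^k(\cS)-\bar\vy^k(\cS^{(n,z)})\|\le\frac\sigma\mu\quad\text{almost surely},\qquad
|\E\,G_\cS(\bar\vy^k)|\le\frac{\sigma^2}{\mu NZ}.
\]
\end{theorem}

The proof is the coupling of \cite{hardt,richards,lebars}. A sample is only ever exchanged for another sample of the same agent, so heterogeneity plays no role. Thus the initialization term, the heterogeneity term and the logarithm in \cite[Thm.~3]{ysl} can all be deleted.

\section{Generalization Error Analysis for Byzantine-resilient DSGD}\label{sec:byz}
Throughout this section, Assumptions~\ref{as:sc}--\ref{as:het} hold, the rules satisfy Definition~\ref{def:rule}, and
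\begin{equation}\label{eq:standing}
\rho\tau\le\frac14,\qquad\alpha^k=\frac2{\mu(k+k_1)},\qquad k_1\ge\frac{24L\tau}\mu .
\end{equation}
The \emph{attack radius} is
\[
R=\frac{5\rho\Gamma}\mu\le5R_0,\qquad\text{where }R_0=\frac{\rho\tau\Delta}\mu .
\]

\subsection{Consensus Error and Deviation from Attack-free DSGD}
\begin{theorem}[Pathwise Effect of an Attack]\label{thm:dev}
Run \eqref{eq:free} with the virtual mixing matrix, and with the same data and indices as \eqref{eq:byz}. For every attack and every $k$, almost surely,
\[
\max_{n,m}\|\vx_n^k-\vx_m^k\|\le8\Gamma\alpha^k,\qquad\max_n\|\vx_n^k-\vy_n^k\|\le R .
\]
\end{theorem}
The reference trajectory uses the same matrix $W$ as the rules. For this reason, a lack of double stochasticity is not counted as an error.

\subsection{Optimization Error of Byzantine-resilient DSGD}
Let $\bm\pi$ be the probability vector with $\bm\pi^\top W=\bm\pi^\top$. The algorithm approximately minimizes $P=\sum_n\pi_nF_{\cS_n}$. Let $\vu$ minimize $\sum_n\pi_nF_n$, and put $\sigma_\pi=\sigma\|\bm\pi\|$ and
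\begin{equation}\label{eq:rk}
r_k^2=R^2+\frac{\sigma_\pi^2}{\mu^2Z}+\frac L{\mu(k+k_1)}\Big(k_1\|\vx^0-\vu\|^2+\frac{\sigma_\pi^2+\Gamma^2}{\mu^2}\Big).
\end{equation}
If $W$ is doubly stochastic, then $P=F_\cS$, the point $\vu$ minimizes $F$, and $\sigma_\pi^2=\sigma^2/N$.

\begin{theorem}[Optimization Error]\label{thm:opt}
For every attack and every $k$,
\[
\E\|\bar\vx^k-\vu\|^4\le Cr_k^4,\qquad\E[P(\bar\vx^k)-\min P]\le C\mu r_k^2 .
\]
\end{theorem}
Given Theorem~\ref{thm:dev}, this is a standard analysis of SGD with inexact gradients; see \cite{inexact} for that view of Byzantine errors.

\subsection{Generalization Error of Byzantine-resilient DSGD}
\begin{theorem}[Generalization Error]\label{thm:main}
For every attack and every $k$,
\begin{align}
|\gen_k|&\le\frac{2\sigma^2}{\mu NZ}+\min\{\sigma R,LR^2\},\label{eq:mainA}\\
|\gen_k|&\le C\,\Psi_\nu(r_k),\qquad\nu=\min\Big\{L,\frac\mu{N\min_n\pi_n}\Big\}.\label{eq:mainB}
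\end{align}
Here $\nu=\mu$ if $W$ is doubly stochastic, and $\nu=L$ if some $\pi_n$ is zero.
\end{theorem}

We have $\Psi_\nu(r)\le3\sigma r\sqrt\theta$, and $r_k$ is bounded uniformly in $k$ and $Z$. So, with the other parameters fixed, the error tends to zero whenever $d/(NZ)\to0$, whatever the attack. A covering argument as in \cite{sss} would give this qualitative fact once the iterates are known to be bounded. The point of \eqref{eq:mainB} is that each of its three terms is necessary.

\subsection{Lower Bound and Tightness}
\begin{theorem}[Lower Bound]\label{thm:lower}
Let $N\ge2$, $Z,d\ge1$, $L\ge2\mu>0$, $\Delta\ge\sigma>0$, $\tau\ge1$ and $0\le\rho\le1/(4\tau)$. There are a network and a clipping rule with contraction constant $\rho$ and a doubly stochastic virtual mixing matrix of mixing time $\tau$, with the following property. Each of the inequalities
\[
\lim_{k\to\infty}\gen_k\ge c\Big(\frac{\sigma^2}{\mu NZ}+\Psi_\mu(R_0)\Big),\qquad
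\lim_{k\to\infty}\exc_k\ge c\Big(\frac{\sigma^2}{\mu NZ}+\mu R_0^2+\theta M_L(R_0)\Big)
\]
holds for some attack and some problem satisfying Assumptions~\ref{as:sc}--\ref{as:het} with $\delta=\Delta$, for all $\vx^0$ and all step sizes in \eqref{eq:standing}.
\end{theorem}

Fix parameters as in Theorem~\ref{thm:lower}. Let $\gen^*$ and $\exc^*$ be the suprema of $\limsup_k|\gen_k|$ and $\limsup_k\exc_k$ over all problems, rules and attacks that have these parameters and a doubly stochastic $W$.

\begin{corollary}[Worst-case Errors]\label{cor:tight}
Suppose that $\rho\tau\Delta\ge\sigma/\sqrt{NZ}$ or $d\ge NZ$. Then, up to universal constants,
\begin{align*}
\gen^*&\asymp\frac{\sigma^2}{\mu NZ}+\frac{\sigma R_0}{\sqrt{NZ}}+\sqrt{\theta M_\mu(R_0)M_L(R_0)}+\theta M_L(R_0),\\
\exc^*&\asymp\frac{\sigma^2}{\mu NZ}+\mu R_0^2+\theta M_L(R_0).
\end{align*}
In the remaining case, both quantities lie between $c\frac{\sigma^2}{\mu NZ}$ and $C(1+\frac{\theta L}\mu)\frac{\sigma^2}{\mu NZ}$.
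\end{corollary}

In fixed dimension, an attack slows the decay of the generalization error from $1/(NZ)$ to $1/\sqrt{NZ}$. The excess loss keeps the floor $\mu R_0^2$, which is an optimization error. When $d\ge NZ$, the generalization error has a floor of its own, and \eqref{eq:mainA} is tight. Heterogeneity enters these limits only through the product $\rho\tau\Delta$.

\begin{remark}
Theorem~\ref{thm:lower} concerns the class of rules in Definition~\ref{def:rule}, and its attacker knows the training set. A particular rule, or a less informed attacker, may give a smaller error.
\end{remark}

\subsection{Comparisons with Existing Generalization Analysis}
Assume the hypotheses of \cite[Thm.~6]{ysl}, with $Z\ge2$ and $k_1$ large. Lemma~\ref{lem:compare} and \eqref{eq:mainA} give, for every $k$,
\[
|\gen_k|\le\frac{9\sigma_0^2}{\mu NZ}+\frac{200L}{\mu^2\lambda^2}\,\rho^2N\delta^2 .
\]
This implies \eqref{eq:old}, whose last term hides a factor of order at least $L/(\mu^2\lambda^3)$. If no agent is an extreme outlier, so that $\Delta=O(\delta)$, then $\Gamma\le\tau\Delta$ replaces the factor $N$ in the last term by $O(\ln^2N)$. For $W=\frac1N\one\one^\top$ this factor becomes a constant, and the condition $\rho<1/(8\sqrt N)$ becomes $\rho\le1/4$. Thresholds free of $N$ were known for the optimization error under other robustness criteria \cite{he,gaucher}.

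Our upper bounds also apply to a server whose output is within $\sqrt\kappa\max_n\|\vg_n-\bar\vg\|$ of the mean non-Byzantine gradient, as holds for the $(f,\kappa)$-robust rules of \cite{boudou}. This is the case $\tau=1$ and $\rho=\sqrt\kappa$, so we need $\kappa\le1/16$. For gradients bounded by $\ell$ and a constant step size, \cite{boudou} obtains $\frac{2\ell^2}\mu(\frac1{NZ}+\sqrt\kappa)$. Since then $\sigma,\Delta\le2\ell$, the term $\sigma R$ in \eqref{eq:mainA} recovers this order. The term $LR^2$ is linear in $\kappa$, and \eqref{eq:mainB} vanishes as $Z$ grows. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\caption{Generalization bounds under Byzantine attacks for strongly convex and smooth losses.}\label{tab}
\begin{tabular}{cccc}
\hline
 & Additional hypotheses & Byzantine term & Vanishes as $Z\to\infty$\\ \hline
\cite{boudou} & server, gradients bounded by $\ell$ & $\ell^2\rho/\mu$ & no\\
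\cite{ysl} & $\min F=0$, $\rho<\lambda/(8\sqrt N)$ & $L(\rho^2N+\chi^2)(\sigma_0^2+\delta^2)/(\mu^2\lambda^3)$ & no\\
\eqref{eq:mainA} & $\rho\tau\le1/4$ & $\min\{\sigma R,LR^2\}$ & no (tight for $d\ge NZ$)\\
\eqref{eq:mainB} & $\rho\tau\le1/4$ & $\Psi_\nu(R)$ & yes\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}
Byzantine agents can move the trained model by a distance of order $\rho\tau\Delta/\mu$. How much overfitting this causes depends on the ratio of the dimension to the sample size, and we have given matching upper and lower bounds for it. A gap of at most $1+\theta L/\mu$ remains when the displacement is below the statistical error and $d<NZ$. We have not determined the optimal dependence on a nonuniform $\bm\pi$ when $d<NZ$, nor treated losses that are not strongly convex.

\appendices

\section{Proof of Theorem \ref{thm:free}}
\begin{proof}
Put $s_m^k=\sum_{n,z}\|\vy_m^k(\cS)-\vy_m^k(\cS^{(n,z)})\|$, and likewise at half steps. At time $k$, agent $m$ uses the same sample in all runs except the one with $(n,z)=(m,z_m^k)$. In that run, exchanging the sample changes the gradient step by at most $\alpha^k\sigma$. Hence
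\[
s_m^{k+\frac12}\le(1-\alpha^k\mu)s_m^k+\alpha^k\sigma,\qquad s_m^{k+1}\le\sum_jw_{mj}s_j^{k+\frac12}.
\]
Since $s_m^0=0$ and the rows of $W$ sum to one, induction gives $s_m^k\le\sigma/\mu$. Average over $m$ and apply Lemma~\ref{lem:stab}.
\end{proof}

\section{Proof of Theorem \ref{thm:dev}}
\begin{proof}
The map $\diam$ is a seminorm. The difference of two probability vectors equals their total variation distance times the difference of two other probability vectors. Hence
\begin{equation}\label{eq:dob}
\diam(W^tX)\le\eta_t\diam X ,
\end{equation}
and so $\gamma_{i+j}\le\eta_i\gamma_j$. Also $\eta_{i+j}\le\eta_i\eta_j$ \cite[Sec.~4.4]{levin}. Summing over all $i,j\ge0$ gives
\begin{equation}\label{eq:moments}
\sum_{j\ge0}(j+1)\eta_j\le\tau^2,\qquad\sum_{j\ge0}(j+1)\gamma_j\le\tau\Gamma .
\end{equation}

Let $X^k$ have rows $\vx_n^k$, and put $H^k=\diam X^{k+\frac12}$. By Definition~\ref{def:rule}, $X^{k+1}=WX^{k+\frac12}+E^k$, where the rows $\bm e_n^k$ of $E^k$ have norm at most $\rho H^k$. In particular,
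\begin{equation}\label{eq:diam}
\diam X^{k+1}\le(1+2\rho)H^k\le\tfrac32H^k .
\end{equation}
Set $X^{-\frac12}=X^0$, $E^{-1}=0$ and $H^{-1}=0$. Let $\Lambda^k$ have rows $\nabla f(\bar\vx^k;\xi_n^k)$. Then
\[
X^{k+\frac12}=WX^{k-\frac12}-\alpha^k\Lambda^k+(E^{k-1}-\alpha^kQ^k),
\]
where the rows $\nabla f(\vx_n^k;\xi_n^k)-\nabla f(\bar\vx^k;\xi_n^k)$ of $Q^k$ have norm at most $\frac32LH^{k-1}$. By \eqref{eq:standing}, $L\alpha^k\le1/(12\tau)$. So the term in parentheses has diameter at most $(2\rho+3L\alpha^k)H^{k-1}\le\frac3{4\tau}H^{k-1}$. Unrolling the recursion gives
\[
H^k\le\sum_{j=0}^k\Big(\gamma_j\alpha^{k-j}+\frac3{4\tau}\eta_jH^{k-j-1}\Big).
\]

We claim that $H^k\le5\Gamma\alpha^k$. Suppose that this holds at all earlier times. For $0\le i\le k$ we have $\alpha^{k-i}\le(1+i/k_1)\alpha^k$. With \eqref{eq:moments} and $\tau/k_1\le1/24$, we get
\[
H^k\le\alpha^k\sum_{j\ge0}\Big(1+\frac{j+1}{k_1}\Big)\Big(\gamma_j+\frac{15\Gamma}{4\tau}\eta_j\Big)\le\frac{25}{24}\cdot\frac{19}4\,\Gamma\alpha^k\le5\Gamma\alpha^k .
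\]
This proves the claim. The first assertion follows from \eqref{eq:diam} and $\alpha^k\le\frac{25}{24}\alpha^{k+1}$. The claim also gives
\begin{equation}\label{eq:err}
\|\bm e_n^k\|\le\alpha^k\mu R .
\end{equation}
The two trajectories use the same samples, so
\[
\max_n\|\vx_n^{k+1}-\vy_n^{k+1}\|\le(1-\alpha^k\mu)\max_n\|\vx_n^k-\vy_n^k\|+\alpha^k\mu R .
\]
The second assertion follows by induction.
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}
\begin{proof}
Write $\|\bm a\|_4=(\E\|\bm a\|^4)^{1/4}$. Expanding the fourth power gives
\[
\|\bm a+\vz\|^4\le\|\bm a\|^4+4\|\bm a\|^2\langle\bm a,\vz\rangle+8\|\bm a\|^2\|\vz\|^2+3\|\vz\|^4 .
\]
By the Cauchy--Schwarz inequality, we obtain the standard estimate
\begin{equation}\label{eq:L4}
\|\bm a+\vz\|_4^2\le\|\bm a\|_4^2+4\|\vz\|_4^2\qquad\text{whenever }\E[\vz\mid\bm a]=0 .
\end{equation}
The vector $\nabla P(\vu)$ is a sum of independent centered vectors, indexed by $(n,z)$, of norms at most $\pi_n\sigma/Z$. Let $\vx_P$ minimize $P$. Repeated use of \eqref{eq:L4} and strong convexity give
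\begin{equation}\label{eq:stat}
\mu^2\|\vx_P-\vu\|_4^2\le\|\nabla P(\vu)\|_4^2\le4\sigma_\pi^2/Z .
\end{equation}

Put $\tilde\vx^k=\sum_n\pi_n\vx_n^k$ and abbreviate $\alpha=\alpha^k$. Since $\bm\pi^\top W=\bm\pi^\top$,
\begin{equation}\label{eq:inexact}
\tilde\vx^{k+1}=\tilde\vx^k-\alpha\big(\nabla P(\tilde\vx^k)+\vz^k+\bm b^k\big),
\end{equation}
where
\[
\vz^k=\sum_n\pi_n\big(\nabla f(\tilde\vx^k;\xi_n^k)-\nabla F_{\cS_n}(\tilde\vx^k)\big),\qquad
\bm b^k=\sum_n\pi_n\Big(\nabla f(\vx_n^k;\xi_n^k)-\nabla f(\tilde\vx^k;\xi_n^k)-\frac{\bm e_n^k}\alpha\Big).
\]
Given $\cS$ and the past, the summands of $\vz^k$ are independent and centered, so $\|\vz^k\|_4^2\le4\sigma_\pi^2$. Theorem~\ref{thm:dev} and \eqref{eq:err} give $\|\bm b^k\|\le b_k:=\mu R+8L\Gamma\alpha$.

Let $a_k=\|\tilde\vx^k-\vx_P\|_4^2$. We use the contraction of the gradient step, \eqref{eq:L4}, and $(s+t)^2\le\frac{s^2}{1-\alpha\mu}+\frac{t^2}{\alpha\mu}$ to get
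\begin{equation}\label{eq:dist}
a_{k+1}\le(1-\alpha\mu)a_k+32\alpha^2\sigma_\pi^2+\alpha b_k^2/\mu .
\end{equation}
Let $a_k'=\E[P(\tilde\vx^k)-\min P]/\mu$ and $g=\|\nabla P(\tilde\vx^k)\|$. Smoothness, $gb_k\le g^2/4+b_k^2$ and $L\alpha\le1/12$ give
\[
\mu(a_{k+1}'-a_k')\le\E\Big[-\alpha g^2+\alpha gb_k+\frac{3L\alpha^2}2(g^2+4\sigma_\pi^2+b_k^2)\Big]
\le-\frac\alpha2\E g^2+6L\alpha^2\sigma_\pi^2+2\alpha b_k^2 .
\]
Strong convexity gives $\E g^2\ge2\mu^2a_k'$. Also $b_k^2\le2\mu^2R^2+11L\alpha\Gamma^2$. Hence, with $A_k=a_k+a_k'$ and $K=k+k_1$,
\[
A_{k+1}\le\Big(1-\frac2K\Big)A_k+\frac2K\Big(6R^2+\frac{\Omega}K\Big),\qquad\Omega=\frac{76L(\sigma_\pi^2+\Gamma^2)}{\mu^3}.
\]
Since $(K-1)/K^2\le1/(K+1)$, induction yields $A_k\le6R^2+\max\{k_1A_0,2\Omega\}/K$.

Smoothness also gives, for all $\vx$ and $\vx'$,
\begin{equation}\label{eq:shift}
P(\vx)-\min P\le2\big(P(\vx')-\min P\big)+L\|\vx-\vx'\|^2 .
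\end{equation}
Take $(\vx,\vx')=(\vx^0,\vu)$, and use \eqref{eq:stat} and $P(\vu)-\min P\le\|\nabla P(\vu)\|^2/(2\mu)$. This gives $A_0\le C\big(\frac L\mu\|\vx^0-\vu\|^2+\frac{\sigma_\pi^2}{\mu^2Z}\big)$, so $A_k\le Cr_k^2$. Finally, Theorem~\ref{thm:dev} gives
\[
\frac L\mu\|\bar\vx^k-\tilde\vx^k\|^2\le\frac{256L\Gamma^2}{\mu^3K^2}\le Cr_k^2 .
\]
The two assertions now follow from \eqref{eq:stat} and from \eqref{eq:shift} with $(\vx,\vx')=(\bar\vx^k,\tilde\vx^k)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\begin{proof}[Proof of \eqref{eq:mainA}]
Write $\vx=\bar\vx^k$ and $\vy=\bar\vy^k$, so that $\|\vx-\vy\|\le R$. Since $G_\cS$ is $\sigma$-Lipschitz, Theorem~\ref{thm:free} gives $|\gen_k|\le\frac{\sigma^2}{\mu NZ}+\sigma R$.

For the quadratic bound, we let the attack-free output take one gradient step on the gap itself. For $s\in\{-1,1\}$, define
\[
\cL_s(\cS)=\vy+\frac sL\nabla G_\cS(\vy).
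\]
The right side is $(2-\mu/L)$-Lipschitz in $\vy$. At a fixed $\vy$, replacing one sample changes it by at most $\sigma/(LNZ)$. Theorem~\ref{thm:free} therefore gives
\[
\sum_{n,z}\|\cL_s(\cS)-\cL_s(\cS^{(n,z)})\|\le\Big(2-\frac\mu L\Big)\frac\sigma\mu+\frac\sigma L=\frac{2\sigma}\mu .
\]
By Lemma~\ref{lem:stab}, $|\E\,G_\cS(\cL_s(\cS))|\le2\sigma^2/(\mu NZ)$. Using twice that $\nabla G_\cS$ is $L$-Lipschitz,
\[
sG_\cS(\vx)\le sG_\cS(\vy)+R\|\nabla G_\cS(\vy)\|+\frac L2R^2
\le sG_\cS(\vy)+\frac{\|\nabla G_\cS(\vy)\|^2}{2L}+LR^2
\le sG_\cS(\cL_s(\cS))+LR^2 .
\]
Take expectations for both values of $s$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:mainB}]
Let $V_P(\vx)=P(\vx)-P(\vu)-\langle\nabla P(\vu),\vx-\vu\rangle$. Then
\[
V_P(\vx)\le P(\vx)-\min P+\|\nabla P(\vu)\|\,\|\vx-\vu\|,
\]
so Theorem~\ref{thm:opt} and \eqref{eq:stat} give $\E V_P(\bar\vx^k)\le C\mu r_k^2$. The Bregman divergence of each $F_{\cS_n}$ is nonnegative, so $N(\min_n\pi_n)V_\cS\le V_P$. Also $V_\cS(\vx)\le\frac L2\|\vx-\vu\|^2$. Hence $\E V_\cS(\bar\vx^k)\le C\nu r_k^2$. Apply Lemma~\ref{lem:local} with $r=Cr_k$.
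\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:tight}}
We first construct a rule under which the attacker can steer the algorithm to any point with a small empirical gradient. We then exhibit such points that overfit. Put
\[
\beta=\frac\rho{10},\qquad q=1-\frac1\tau,\qquad r=\frac{3\beta\tau\Delta}{8\mu}=\frac3{80}R_0 .
\]
If $\rho=0$, omit the Byzantine agent; only the linear loss below is then needed.

\subsection{The Aggregation Rule}
Take a complete graph with one Byzantine agent. Links between non-Byzantine agents have weight $\omega_{nm}=1/(N\tau)$, and links to the Byzantine agent have weight $\beta$. Let $\vx_{m,n}$ be the message from $m$ to $n$. Let $t_n$ be the least $t\ge0$ such that the messages at distance more than $t$ from $\vx_n$ have total weight at most $\beta$. Define
\[
\A_n=\vx_n+\sum_{m\ne n}\omega_{nm}\,\mathrm{clip}(\vx_{m,n}-\vx_n,\,4t_n),
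\]
where the sum is over all neighbors and $\mathrm{clip}(\cdot,t)$ is the projection onto the centered ball of radius $t$. This is self-centered clipping \cite{he} with an adaptive radius, similar to that of \cite{gaucher}. It uses only the messages, the link weights and $\beta$.

Let $W=qI+\frac1{N\tau}\one\one^\top$. This matrix is doubly stochastic and has $\eta_t=q^t$, so its mixing time is $\tau$. Let $D=\max_{m\in\N}\|\vx_m-\vx_n\|$. Then $t_n\le D$. The clipped non-Byzantine messages have total weight at most $\beta$, and clipping moves each by at most $D$. The Byzantine term has norm at most $4\beta D$. Thus
\[
\|\A_n-\hat\vx_n\|\le5\beta D\le10\beta\max_{m\in\N}\|\vx_m-\hat\vx_n\|,
\]
which verifies Definition~\ref{def:rule}.

\subsection{The Attack}
Fix a unit vector $\vv$. Split $\N$ into groups $\N^+$ and $\N^-$, each of size at least $N/3$. Choose vectors $\bm c_n$, constant on each group, with $\sum_n\bm c_n=0$ and $\bm c_m-\bm c_n=\frac\Delta2\vv$ for $n\in\N^+$, $m\in\N^-$. A sample of agent $n$ is a pair $(n,\xi)$, where $\xi$ has the same finitely supported law for all agents. Its loss is
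\[
f(\vx;(n,\xi))=\frac\mu2\|\vx\|^2+h(\vx;\xi)+\langle\bm c_n,\vx\rangle .
\]
Each $h(\cdot;\xi)$ will be convex and $\frac L2$-smooth, with $\|\nabla h\|\le\sigma/8$. Gradients at a common point then differ by at most $\sigma/4$ within an agent and by at most $3\Delta/4$ between agents. So Assumptions~\ref{as:sc}--\ref{as:het} hold. The vectors $\bm c_n$ cancel in $F$ and $F_\cS$.

\begin{lemma}[Steering]\label{lem:steer}
Let $\vx^\dagger=\vx^\dagger(\cS)$ satisfy $\|\nabla F_\cS(\vx^\dagger)\|\le\mu r$. For some attack, $\gen_k\to\E\,G_\cS(\vx^\dagger)$ and $\exc_k\to\E F(\vx^\dagger)-\min F$.
\end{lemma}
\begin{proof}
Put $\vg=\nabla F_\cS(\vx^\dagger)$. Let $\vg^k=0$ for $k<\tau$ and $\vg^k=\vg$ for $k\ge\tau$. The attacker sends $\vx_n^{k+\frac12}+\alpha^k\vg^k/\beta$ to agent $n$. Let $s_k=\sum_{t=0}^kq^{k-t}\alpha^t$ and $s_{-1}=0$. Note that $s_k\le\tau\alpha^0\le1/(12L)$.

Write $\bm d^k=\vx_n^k-\vx_m^k$ for a pair of agents. We show by induction that no message is clipped at time $k$, and that
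\begin{equation}\label{eq:pairs}
\|\bm d^{k+\frac12}\|\le\tfrac34\Delta s_k\ \text{ for all }n,m,\qquad
\langle\vv,\bm d^{k+\frac12}\rangle\ge\tfrac3{16}\Delta s_k\ \text{ for }n\in\N^+,\ m\in\N^- .
\end{equation}
If nothing is clipped at time $k-1$, the Byzantine term is the same for all agents, so $\bm d^k=q\bm d^{k-\frac12}$. At time zero, $\bm d^0=0$. A gradient step is nonexpansive, so $\|\bm d^{k+\frac12}\|\le\|\bm d^k\|+\frac34\Delta\alpha^k$. This is the first bound, because $s_k=qs_{k-1}+\alpha^k$. Next, $L\|\bm d^k\|\le\Delta/16$. For $n\in\N^+$ and $m\in\N^-$, it follows that
\[
\langle\vv,\bm d^{k+\frac12}\rangle\ge\langle\vv,\bm d^k\rangle+\alpha^k\Big(\frac\Delta2-\frac\sigma4-L\|\bm d^k\|\Big)\ge\langle\vv,\bm d^k\rangle+\frac3{16}\Delta\alpha^k ,
\]
which gives the second bound.

The group opposite to an agent has weight at least $1/(3\tau)>\beta$. So \eqref{eq:pairs} gives $4t_n\ge\frac34\Delta s_k$, and no non-Byzantine message is clipped. For $k\ge\tau$ we have $s_k\ge\alpha^k\tau(1-q^{k+1})\ge\alpha^k\tau/2$. Hence $\alpha^k\|\vg\|/\beta\le\frac38\alpha^k\tau\Delta\le4t_n$, and the Byzantine message is not clipped either. This completes the induction.

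For $k\ge\tau$, the average $\bar\vx^k$ now obeys \eqref{eq:inexact} with $P$ replaced by $F_\cS-\langle\vg,\cdot\rangle$ and with $\|\bm b^k\|\le8L\Gamma\alpha^k$. This function is minimized at $\vx^\dagger$. By \eqref{eq:dist}, $\|\bar\vx^k-\vx^\dagger\|_4^2=O(1/k)$. The lemma follows, since $G_\cS$ is Lipschitz and $F$ is smooth.
\end{proof}

\subsection{A Linear Loss}
Let $\xi$ be a uniform sign and $h(\vx;\xi)=-\frac\sigma8\xi\langle\vv,\vx\rangle$. Let $\bar\xi$ be the mean of the $NZ$ signs. With $\mathrm{sgn}(0)=1$, take
\[
\vx^\dagger=\Big(\frac{\sigma\bar\xi}{8\mu}+r\,\mathrm{sgn}(\bar\xi)\Big)\vv .
\]
Then $\|\nabla F_\cS(\vx^\dagger)\|=\mu r$. H\"older's inequality gives $\E|\bar\xi|\ge(\E\bar\xi^2)^{3/2}/(\E\bar\xi^4)^{1/2}\ge1/\sqrt{3NZ}$. Therefore
\begin{equation}\label{eq:lb1}
\E\,G_\cS(\vx^\dagger)\ge\frac{\sigma^2}{64\mu NZ}+\frac{\sigma r}{8\sqrt{3NZ}},\qquad
\E F(\vx^\dagger)-\min F\ge\frac{\sigma^2}{128\mu NZ}+\frac{\mu r^2}2 .
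\end{equation}

\subsection{A Loss with Many Directions}
Let $U$ be a maximal set of unit vectors with pairwise inner products at most $1/2$. By maximality, the caps $\{\langle\vw,\cdot\rangle\ge1/2\}$ with $\vw\in U$ cover the unit sphere. Each has normalized measure at most $e^{-d/8}$ \cite[Lemma~2.2]{ball}, so $|U|\ge e^{d/8}$.

Let $\xi\subseteq U$ contain each element independently with probability $p\le1/2$. Put $a=M_L(r)/(2r^2)$ and
\[
K_\xi=\{\vx:\langle\vw,\vx\rangle\le r/4\text{ for all }\vw\in\xi\},\qquad
h(\vx;\xi)=\min_{\vy}\Big\{\frac{ar}4\mathrm{dist}(\vy,K_\xi)+\frac a2\|\vx-\vy\|^2\Big\}.
\]
As a Moreau envelope, $h$ is convex, $a$-smooth and $\frac{ar}4$-Lipschitz. It is admissible because $a\le L/2$ and $ar/4\le\sigma/8$. At points within distance $r/4$ of $K_\xi$, it equals $\frac a2\mathrm{dist}(\vx,K_\xi)^2$ and has gradient $a(\vx-\mathrm{proj}_{K_\xi}\vx)$. Both $F$ and $F_\cS$ attain their minimum value $0$ at the origin.

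Consider the point $\frac r2\vw$ with $\vw\in U$. If $\vw\notin\xi$, it lies in $K_\xi$. If $\vw\in\xi$, its projection onto $K_\xi$ is $\frac r4\vw$. Let $\hat p_{\vw}$ be the fraction of the $NZ$ samples that contain $\vw$. These fractions are independent over $\vw$, and
\begin{equation}\label{eq:cap}
\nabla F_\cS\big(\tfrac r2\vw\big)=\Big(\frac{\mu r}2+\hat p_{\vw}\frac{ar}4\Big)\vw,\qquad
G_\cS\big(\tfrac r2\vw\big)=(p-\hat p_{\vw})\frac{M_L(r)}{64}.
\end{equation}
We make two choices of $p$. In each, $\vx^\dagger=\frac r2\vw$ for a suitable $\vw$ if one exists, and $\vx^\dagger=0$ otherwise.

\emph{First choice: $p=\theta/16$.} Call $\vw$ suitable if $\hat p_{\vw}=0$. Then $\|\nabla F_\cS(\vx^\dagger)\|\le\mu r$ by \eqref{eq:cap}. Each $\vw$ is suitable with probability $(1-p)^{NZ}\ge e^{-2pNZ}\ge1/|U|$. So a suitable one exists with probability at least $1-1/e$. Since $F_\cS\ge0$ and $\min F=0$,
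\begin{equation}\label{eq:lb2}
\E F(\vx^\dagger)-\min F\ge\E\,G_\cS(\vx^\dagger)\ge c\,\theta M_L(r).
\end{equation}

\emph{Second choice: $p=M_\mu(r)/(2M_L(r))$.} We seek a problem with
\begin{equation}\label{eq:lb3}
\E\,G_\cS(\vx^\dagger)\ge c\sqrt{\theta M_\mu(r)M_L(r)} .
\end{equation}
If $p\le16\theta$, then $M_\mu(r)\le32\theta M_L(r)$, and the first choice already gives \eqref{eq:lb3}. Otherwise $\theta=d/(NZ)$ and $pNZ>16d$. Define $\epsilon>0$ by $\epsilon^2pNZ=3+d/72$, so that $\epsilon\le1/2$. Call $\vw$ suitable if $\hat p_{\vw}\le(1-\epsilon)p$. Since $pa\le\mu/4$, we again have $\|\nabla F_\cS(\vx^\dagger)\|\le\mu r$.

We use the reverse Chernoff bound \cite[Lemma~5.2]{klein}: if $\epsilon,p\in(0,1/2]$ and $\epsilon^2pm\ge3$, then the mean of $m$ independent Bernoulli$(p)$ variables is at most $(1-\epsilon)p$ with probability at least $e^{-9\epsilon^2pm}$. Thus each $\vw$ is suitable with probability at least $e^{-27-d/8}\ge e^{-27}/|U|$. So a suitable one exists with probability at least a universal constant. Now \eqref{eq:cap} and $\epsilon p\ge\sqrt{p\theta/72}$ give \eqref{eq:lb3}.

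\subsection{Completion of the Proofs}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
For each of the two inequalities, take the problem that gives the largest bound among \eqref{eq:lb1}, \eqref{eq:lb2} and \eqref{eq:lb3}. Apply Lemma~\ref{lem:steer}, and recall that $r=3R_0/80$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tight}]
The lower bounds are Theorem~\ref{thm:lower}. Put $r_*=\sigma/(\mu\sqrt{NZ})$, so that $\lim_kr_k\le C\max\{R_0,r_*\}$. The upper bound on $\gen^*$ follows from \eqref{eq:mainB} if $R_0\ge r_*$, and from \eqref{eq:mainA} if $\theta=1$. In the remaining case, \eqref{eq:mainB} gives $\gen^*\le C\Psi_\mu(r_*)\le C(1+\theta L/\mu)\mu r_*^2$. For the excess loss, \eqref{eq:decomp} and Theorem~\ref{thm:opt} give $\exc^*\le\gen^*+C\mu(R_0^2+r_*^2)$. It remains to note that $\Psi_\mu(R_0)\le\mu r_*^2+\mu R_0^2+2\theta M_L(R_0)$.
\end{proof}

\section{Proofs of the Preliminary Lemmas}

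\subsection{Proof of Lemma \ref{lem:compare}}
\begin{proof}
(i) For $\xi\sim\cD_n$, regard $\nabla f(\cdot;\xi)$ as a random element of the Polish space of continuous maps $\R^d\to\R^d$, with locally uniform convergence. Let $\Xi_n$ consist of the $\xi$ for which this element lies in the support of its law. Then $\cD_n(\Xi_n)=1$. The conditions \eqref{eq:theirs} define a closed set of $NZ$-tuples of such maps. This set has full product measure, so it contains the product of the supports. Hence \eqref{eq:theirs} holds for \emph{every} dataset with $\xi_{n,z}\in\Xi_n$, including those with repeated samples.

Let $\cS_n$ consist of $\lfloor Z/2\rfloor$ copies of $\xi$ and $\lceil Z/2\rceil$ copies of $\xi'$. Its gradient variance is at least $\frac29\|\nabla f(\vx;\xi)-\nabla f(\vx;\xi')\|^2$, which gives Assumption~\ref{as:noise}. Letting each $\cS_n$ consist of $Z$ copies of $\xi_n$ gives Assumption~\ref{as:het}.

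(ii) The bound $\Gamma\le\tau\Delta$ follows from \eqref{eq:dob}. Since $W\one=\one$, we have $JW=JWJ$, and so $JW^t=(JW)^tJ$. For any $X$ we have $\diam X\le\sqrt2\|JX\|$. Applying this to $W^t$ and to $W^t\Lambda$ gives
\[
\eta_t\le\frac{\sqrt N}2\diam W^t\le\sqrt{N/2}\,(1-\lambda)^{t/2},\qquad\gamma_t\le\sqrt{2N}\,\delta\,(1-\lambda)^{t/2}.
\]
As $\sum_t(1-\lambda)^{t/2}\le2/\lambda$, we obtain $\tau\le\sqrt{2N}/\lambda$ and the bound on $\Gamma$. Using also $\eta_t\le1$,
\[
\tau\le1+\int_0^\infty\min\{1,\sqrt{N/2}\,e^{-\lambda t/2}\}\,dt=1+\frac{2+\ln(N/2)}\lambda\le\frac{3+\ln N}\lambda .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:stab}}
\begin{proof}
The output $\cL(\cS^{(n,z)})$ is independent of $\xi_{n,z}$, so $\E\,\psi_n(\cL(\cS^{(n,z)});\xi_{n,z})=0$. Subtract this from $\E\,\psi_n(\cL(\cS);\xi_{n,z})$, use that $\psi_n$ is $\sigma$-Lipschitz, and average over $(n,z)$.
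\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}
\begin{proof}
\emph{Step 1: the linear part.} Following \cite{carmon}, put
\[
V(\vx;\xi)=f(\vx;\xi)-f(\vu;\xi)-\langle\nabla f(\vu;\xi),\vx-\vu\rangle\ge0 .
\]
Let $V_n$ be its mean under $\cD_n$, and put $V=\frac1N\sum_nV_n$ and $\Phi=V-V_\cS$. Then
\[
G_\cS(\vx)=G_\cS(\vu)+\langle\nabla G_\cS(\vu),\vx-\vu\rangle+\Phi(\vx).
\]
The first term has mean zero. By independence, $\E\|\nabla G_\cS(\vu)\|^2\le\sigma^2/(NZ)$, so the second term contributes at most $\sigma r/\sqrt{NZ}$. It remains to bound $\E|\Phi(\vx)|$.

The function $\Phi$ is the average of the independent centered functions $\phi_{n,z}=V_n-V(\cdot;\xi_{n,z})$. Each vanishes at $\vu$, and its gradient at $\vx$ is $\nabla\psi_n(\vx;\xi_{n,z})-\nabla\psi_n(\vu;\xi_{n,z})$. Hence
\begin{equation}\label{eq:lip}
\|\nabla\phi_{n,z}(\vx)\|\le\min\{2\sigma,L\|\vx-\vu\|\}.
\end{equation}
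This gives $\E|\Phi(\vx)|\le2\E M_L(\|\vx-\vu\|)\le2M_L(r)$, which settles the case $\theta=1$. From now on, $\theta=d/(NZ)$.

\emph{Step 2: nets that minimize the divergence.} For $i\ge0$, let $\mathcal K_i$ be the closed ball of radius $2^ir$ about $\vu$, and put $m_i=M_L(2^ir)$. For $j\ge1$, the volumetric bound covers $\mathcal K_i$ by at most $(1+2^{j+1})^d\le e^{2jd}$ nonempty compact subsets of diameter at most $2^{1-j}2^ir$. Call these the cells of level $j$, and let $\mathcal K_i$ be the only cell of level $0$. Represent each cell by a point at which $V$ is minimal on that cell. These points are deterministic, and the one at level $0$ is $\vu$.

A \emph{link} of type $(i,j)$ is a pair $(\bm p,\bm p')$ of representatives for $\mathcal K_i$, of levels $j$ and $j-1$, at distance at most $6\cdot2^{-j}2^ir$. There are at most $e^{4jd}$ of them. For a link, \eqref{eq:lip} bounds the centered variable $\phi_{n,z}(\bm p)-\phi_{n,z}(\bm p')$ by $b=12\cdot2^{-j}m_i$ in absolute value. Since $V(\cdot;\xi)\ge0$, its mean absolute value is at most $2(V_n(\bm p)+V_n(\bm p'))$. The average of the variances over $(n,z)$ is therefore at most
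\[
v=b\min\{b,\,2V(\bm p)+2V(\bm p')\}.
\]
Bernstein's inequality \cite[Thm.~2.10]{blm} shows that, with probability at least $1-2e^{-y}$,
\begin{equation}\label{eq:bern}
|\Phi(\bm p)-\Phi(\bm p')|\le\sqrt{\frac{2vy}{NZ}}+\frac{by}{NZ}.
\end{equation}
Let $T$ be the least $t\ge0$ such that \eqref{eq:bern} holds for all links of all types $(i,j)$, with $y=5jd+i+t$. The union bound gives
\[
\Pr(T>t)\le2\sum_{i\ge0}\sum_{j\ge1}e^{-jd-i-t}\le2e^{-t}.
\]

\emph{Step 3: chaining.} Take any $\vx\in\mathcal K_i$. Let $\bm p_j$ represent a cell of level $j$ that contains $\vx$. Then $\bm p_0=\vu$, $\bm p_j\to\vx$, and each $(\bm p_j,\bm p_{j-1})$ is a link. By the choice of representatives, $V(\bm p_j)\le V(\vx)$ for all $j$. Thus the $j$th link has $v\le C2^{-j}m_i\min\{m_i,V(\vx)\}$ and $y\le5j(d+i+T)$. The series $\sum_j\sqrt{j2^{-j}}$ and $\sum_jj2^{-j}$ converge, so summing \eqref{eq:bern} gives
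\begin{equation}\label{eq:chain}
|\Phi(\vx)|\le C\Big(\sqrt{A_i\min\{m_i,V(\vx)\}}+A_i\Big),\qquad A_i=\frac{m_i(d+i+T)}{NZ}.
\end{equation}
It follows that $V(\vx)=V_\cS(\vx)+\Phi(\vx)\le V_\cS(\vx)+\frac12V(\vx)+CA_i$. Hence $V(\vx)\le2V_\cS(\vx)+CA_i$, and \eqref{eq:chain} remains true with $V_\cS$ in place of $V$. Almost surely, this holds for all $i$ and all $\vx\in\mathcal K_i$ at once.

\emph{Step 4: the random point.} For the given random $\vx$, let $i$ be the least index with $\vx\in\mathcal K_i$. Put $Y=\max\{1,2\|\vx-\vu\|/r\}$. Then $1+i\le2^i\le Y$, $\E Y^4\le17$ and $m_i\le Y^2M_L(r)$. By H\"older's inequality,
\[
\E A_i\le\theta M_L(r)\,\E[Y^3(1+T)]\le C\theta M_L(r).
\]
Moreover,
\[
\E\min\{m_i,V_\cS(\vx)\}\le\min\{5\sigma r,\nu r^2\}\le5M_\nu(r).
\]
The Cauchy--Schwarz inequality now gives $\E|\Phi(\vx)|\le C\big(\sqrt{\theta M_\nu(r)M_L(r)}+\theta M_L(r)\big)$.
\end{proof}

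\end{document}
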